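# A Sharp Stability Threshold for Time-Consistent Log-Return Portfolios

Claude

*Autonomous unpublished manuscript*

We ask which criteria for log returns keep a time-consistent investor near Merton's policy at long horizons when terminal wealth bears a small smooth tax. The market has constant parameters. For finite mixtures of CRRA log certainty equivalents we find the exact threshold. Below it, the effect of the tax decays at least like the inverse square root of the horizon. Above it, a tax of size $\varepsilon$ moves the policy by a fixed amount, at some wealth levels, at a horizon of order $\ln(1/\varepsilon)$. The case of equality is left open. A mixture is stable whenever the variance of its relative risk aversion is less than the mean, and this bound cannot be raised. In contrast, every criterion that is linear in finitely many cumulants, with a variance penalty and the usual alternating signs, is unstable. This includes the log mean-variance criterion and all higher truncations of the CRRA cumulant expansion.

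*Key words:* portfolio choice, time inconsistency, turnpike, monotone additive statistics, higher moments

---

## 1. Introduction

Dai, Jin, Kou, and Xu [9] apply the mean-variance criterion to log returns (the log-MV criterion). With constant market parameters, their time-consistent policy is exactly Merton's policy [22] for constant relative risk aversion (CRRA). They observe that CRRA utility involves every moment of the log return while their criterion involves two. They judge competing models partly by long-horizon behavior, and they name taxes as a direction for further work.

Many other criteria for log returns also produce Merton's policy. The coincidence is useful for long-term advice only if it survives small changes in the problem, such as a slightly progressive tax. For expected utility, turnpike theorems give such an assurance. Their proofs use the optimality of the policy, which an equilibrium among successive selves lacks.

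We determine when the coincidence survives for two families of criteria. Throughout, market parameters are constant, the tax is small and smooth, and its rate varies only on a bounded range of log wealth. There are three results.

(1) For finite mixtures of CRRA log certainty equivalents, we define an explicit index $\mathcal I$ of the distribution of relative risk aversion. If $\mathcal I$ is below the mean risk aversion, the equilibrium exists for all horizons and converges to Merton's policy. If it is above, the effect of the tax grows exponentially until it reaches a size independent of the tax; see Theorem 2.

(2) The stable case holds whenever
$$\operatorname{Var}(\text{relative risk aversion})<\operatorname{Mean}(\text{relative risk aversion}),$$
and no larger bound on the variance suffices; see Corollary 1.

(3) No linear criterion in finitely many cumulants, with a variance penalty and the usual signs, is stable. Along the truncations of the CRRA expansion, the rate of instability tends to a limit larger than the log-MV rate, although CRRA utility itself is stable; see Theorem 3 and Proposition 2.

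**Table 1. Criteria that yield Merton's policy in the absence of tax**

| Criterion | Respects first-order dominance | Effect of a small tax |
|---|---|---|
| CRRA utility | Yes | Decays |
| Finite mixture, $\mathcal I$ below mean risk aversion | Yes | Decays |
| Finite mixture, $\mathcal I$ above mean risk aversion | Yes | Grows exponentially |
| Log-MV and higher cumulant criteria | No | Grows exponentially |

### 1.1. Literature Review: Turnpike Theorems

Portfolio turnpikes go back to Mossin [23]; see also Huberman and Ross [17], Cox and Huang [8], and Guasoni, Kardaras, Robertson, and Xing [13]. Guasoni, Muhle-Karbe, and Xing [14] show that local changes in the terminal payoff, such as option grants, lose their force at long horizons. These results allow large perturbations, and some allow general markets, but they concern expected utility. Our turnpike is local in the perturbation and uniform in wealth. We know of no earlier turnpike theorem, or stability threshold, for equilibrium policies under the non-expected-utility criteria considered here.

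### 1.2. Literature Review: Time-Consistent Portfolio Choice

The equilibrium approach starts with Strotz [27]. It was developed for mean-variance problems by Basak and Chabakauri [3] and Björk, Murgoci, and Zhou [6], and in general by Björk, Khapko, and Murgoci [5]. Wang et al. [28] find state-independent equilibria for higher-moment objectives. Desmettre and Steffensen [10] and Balter and Schweizer [2] aggregate certainty equivalents over a distribution of risk aversion. Our mixtures belong to the class axiomatized by Mu, Pomatto, Strack, and Tamuz [24].

The closest stability result is that of Lü, Ma, and Wang [20]. For costs that depend on the initial time, they prove well-posedness and continuous dependence on each fixed horizon. Our objectives are nonlinear in the law of the return, and our question is whether the dependence is uniform in the horizon. Complex equilibrium dynamics under other forms of time inconsistency appear in Krusell and Smith [18] and Battaglini [4].

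Several techniques come from other fields. The passage from linear to nonlinear instability follows the scheme of Guo and Strauss [15] and Grenier [12]. The stability condition is of the type used by Majda and Pego [21], and weighted Fourier norms are used as in Bricmont, Kupiainen, and Lin [7]. The index $\mathcal I$ plays the role of Penrose's criterion [25] for plasmas. The equations for conditional cumulants are a Markovian form of the recursion in Friz, Gatheral, and Radoičić [11].

Section 2 sets up the problem and reduces it to a spectral question. Sections 3 and 4 answer that question for mixtures and for cumulant criteria, and Section 5 concludes. All proofs are in the Online Supplement.

## 2. Log-Return Criteria

### 2.1. Problem Setting

A bond pays the rate $r$, and a stock has drift $\mu>r$ and volatility $\sigma>0$, all constant. Put $\theta=(\mu-r)/\sigma$. If the fraction $\pi_t$ of wealth $W_t$ is held in the stock, then $Y_t=\ln W_t+r(T-t)$ satisfies
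$$dY_t=\big(\theta\sigma\pi_t-\tfrac12\sigma^2\pi_t^2\big)dt+\sigma\pi_t\,dB_t .$$

A *tax schedule* is a nonconstant smooth function $g:\mathbb R\to\mathbb R$ whose derivative has compact support. A smooth step from $0$ to $1$ represents a single tax bracket. After-tax log wealth is
$$X=Y_T-\varepsilon g(Y_T).$$
At time $t$ the investor applies a criterion $\Phi$ to the conditional law of $X-\ln W_t$. All our criteria satisfy $\Phi(X+c)=\Phi(X)+c$. We may therefore take the reward $J(t,y;\pi)$ to be $\Phi(X)$, computed given $Y_t=y$.

A feedback policy $\pi(t,y)$ is *regular* if it and its first four $y$-derivatives are bounded and jointly continuous. We use the equilibrium concept of [5, 9].

**Definition 1.** Let $\pi^{h,v}$ equal the constant $v$ on $[t,t+h)$ and equal $\pi$ afterwards. A regular policy $\pi$ is a *regular equilibrium* if, for all $t<T$ and $y,v\in\mathbb R$,
$$\liminf_{h\downarrow0}\frac{J(t,y;\pi)-J(t,y;\pi^{h,v})}{h}\ge0 .$$

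### 2.2. Two Families and Their Connection

The log certainty equivalent of a CRRA investor with relative risk aversion $1+\eta$ is
$$\mathrm{CE}_\eta(X)=-\frac1\eta\ln\mathbb E\,e^{-\eta X},\qquad \mathrm{CE}_0(X)=\mathbb EX .$$
For small $\eta$ it equals $\sum_{j\ge1}(-\eta)^{j-1}\kappa_j(X)/j!$, where $\kappa_j$ is the $j$th cumulant.

A **mixture criterion** is
$$\Phi(X)=\sum_{i=1}^n\nu_i\,\mathrm{CE}_{A_i-1}(X),\tag{1}$$
where the $A_i>0$ are distinct and the weights $\nu_i>0$ sum to one. We write $\bar A=\sum_i\nu_iA_i$ and $\gamma=\bar A-1$. By [24], a certainty equivalent on bounded random variables that respects first-order dominance and is additive over independent sums is an average of the $\mathrm{CE}_\eta$, $\eta\in[-\infty,\infty]$. This motivates (1) but is not used in the proofs.

A **cumulant criterion** is
$$\Phi(X)=\sum_{j=1}^n c_{j-1}\frac{(-\gamma)^{j-1}}{j!}\kappa_j(X),\tag{2}$$
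where $n\ge2$, $\gamma>0$, $c_0=c_1=1$, all $c_j\ge0$, and $c_{n-1}>0$. We write $\bar A=1+\gamma$. The signs express the usual liking for skewness and dislike of kurtosis (cf. Scott and Horvath [26]). The case $n=2$ is the log-MV criterion, and $c_j\equiv1$ gives the truncations of $\mathrm{CE}_\gamma$.

**Proposition 1.** *If $\varepsilon=0$, each criterion (1) or (2) has the unique regular equilibrium*
$$\pi^M=\frac{\mu-r}{\bar A\sigma^2}.$$

Thus a questionnaire on target returns, as proposed in [9], cannot separate criteria with the same $\gamma$.

To treat both families together, we introduce a commutative algebra $\mathbb A$, an element $\eta\in\mathbb A$, and a linear functional $\ell$.

- For (1), $\mathbb A=\mathbb R^n$ with coordinatewise multiplication, $\eta=(A_i-1)_i$, and $\ell(x)=\sum_i\nu_ix_i$.
- For (2), $\mathbb A=\mathbb R[\eta]/(\eta^n)$ and $\ell(\eta^j)=c_j\gamma^j$ for $j<n$.

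Put $D=\eta-\gamma$. In both cases $\ell(1)=1$, $\ell(D)=0$, and multiplication by $D$ has real spectrum.

### 2.3. A General Theorem

Write $\pi^{\varepsilon,T}$ for the regular equilibrium with maturity $T$, when it exists and is unique.

**Definition 2.** (i) A criterion is *stable* if, for every tax schedule, there are $\varepsilon_0,C>0$ such that $\pi^{\varepsilon,T}$ exists and is unique for all $|\varepsilon|\le\varepsilon_0$ and all $T$, and
$$\sup_y\Big(|\pi^{\varepsilon,T}(t,y)-\pi^M|+|\partial_y\pi^{\varepsilon,T}(t,y)|\Big)\le\frac{C|\varepsilon|}{\sqrt{1+T-t}} .$$

(ii) It is *unstable with rate $\Lambda>0$* if there is $\delta>0$ with the following property. For every tax schedule and every sufficiently small $\varepsilon\ne0$, there is a maturity $T_\varepsilon$ for which $\pi^{\varepsilon,T_\varepsilon}$ exists, is unique, and satisfies
$$\sup_y\pi^{\varepsilon,T_\varepsilon}(0,y)\ge(1+\delta)\pi^M,\qquad \inf_y\pi^{\varepsilon,T_\varepsilon}(0,y)\le(1-\delta)\pi^M,$$
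and $T_\varepsilon/\ln(1/|\varepsilon|)\to1/\Lambda$ as $\varepsilon\to0$.

The number $\delta$ depends on neither the size nor the shape of the tax.

For $z\in\mathbb C$ and $\xi\in\mathbb R$, define linear maps on the complexification of $\mathbb A$ by
$$K(z)x=Dx+\frac{D}{\bar A}\,\ell\big((z-\gamma-2D)x\big),\qquad L(\xi)=\frac{i\xi-\xi^2}{2}-i\xi K(i\xi).\tag{3}$$
The map $L(\xi)$ governs a perturbation of frequency $\xi$ in log wealth. An eigenvalue $\zeta$ of $K(i\xi)$ gives an eigenvalue of $L(\xi)$ with real part
$$\xi\operatorname{Im}\zeta-\xi^2/2.\tag{4}$$
Let $\lambda_*\ge0$ be the supremum of (4) over all $\xi$ and all such $\zeta$.

**Theorem 1.** *Consider a criterion (1) or (2).*

*(i) If $\lambda_*>0$, it is unstable with rate $\Lambda=\theta^2\lambda_*/\bar A^2$.*

*(ii) If there are $c,C>0$ with $|e^{sL(\xi)}|\le Ce^{-c\xi^2s}$ for all $s\ge0$ and $\xi\in\mathbb R$, it is stable.*

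The rank-one term in $K$ is the feedback of future policy changes on current valuations. Under expected utility $D=0$ and this term vanishes, which is the envelope theorem. For the other criteria, a policy change has no first-order effect on the total reward, because $\ell(D)=0$. It does move the separate components of the reward, and earlier selves react to those movements.

## 3. Portfolio Choices for Mixture Criteria

### 3.1. The Exact Threshold

For a mixture (1), define
$$\mathcal I=\sup\left\{\sum_i\nu_i\frac{(A_i-1)(A_i-\bar A)^2}{|A_i-x|^2}\ :\ x\in\mathbb C\setminus\mathbb R,\ \ \sum_i\nu_i\frac{A_i-\bar A}{|A_i-x|^2}=0\right\}.\tag{5}$$
For $n\ge2$, this is a maximization along a plane curve, however many components there are.

**Theorem 2.** *A mixture criterion (1) is stable if $\mathcal I<\bar A$ and unstable if $\mathcal I>\bar A$.*

The threshold does not involve the market, which only sets the time scale. Every mixture respects first-order stochastic dominance. Instability is therefore not a consequence of the familiar non-monotonicity of mean-variance preferences.

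### 3.2. Explicit Conditions

Let $\Sigma=\sum_i\nu_i(A_i-\bar A)^2$ be the variance of relative risk aversion.

**Corollary 1.** *(i) Every mixture criterion with $\Sigma<\bar A$ is stable.*

*(ii) For $n=2$, we have $\mathcal I=4\nu_1\nu_2\,(A_1+A_2-\bar A-1)^+$.*

*(iii) For every $\bar A>0$ and every $\Sigma\in(\bar A,\bar A^2+2\bar A)$, some two-point mixture with mean $\bar A$ and variance $\Sigma$ is unstable.*

For example, every finite mixture of risk aversions between 2 and 4 is stable, since $\Sigma\le1$. Now take $A_1=2$ and $A_2=11$, two of the conflicting estimates recalled in [9].

- With equal weights, $\mathcal I=5.5<6.5=\bar A$, and the criterion is stable.
- With weights $2/3$ and $1/3$, $\mathcal I=56/9>5=\bar A$, and it is unstable.

## 4. Portfolio Choices for Cumulant Criteria

### 4.1. An Impossibility Theorem

One might hope to stabilize the log-MV model by adding skewness, kurtosis, and further terms. No choice of weights with the usual signs does so.

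**Theorem 3.** *Every cumulant criterion (2) is unstable.*

At maturity the taxed policy is $\pi^M+O(\varepsilon)$, uniformly in wealth. Hence at some wealth levels an investor with horizon $T_\varepsilon$ holds less stock, by a fixed margin, than one whose horizon is about to end. The horizon rule of conventional wisdom discussed in [9] thus fails by an amount that does not shrink with the tax.

### 4.2. Analytical Rates for Two Cases

Put $k=\gamma/(1+\gamma)$, and let $\Lambda_n$ be the rate for (2) with $c_j\equiv1$.

**Proposition 2.** *(i) For the log-MV criterion,*
$$\Lambda_2=2\theta^2\max_{0\le x\le k}x(k-x)\big(x^2+k(1-k)\big)\le\tfrac12k^3\theta^2 .$$
*(ii) As $n\to\infty$, $\Lambda_n\to\frac12k^2\theta^2>\Lambda_2$.*

With $\theta=0.4$ and $\gamma=2.5$, as in an example of [9], $\Lambda_2$ is about $1.6\%$ per year and the limit is about $4.1\%$. The instability is slow at this Sharpe ratio, and its rate is proportional to $\theta^2$.

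## 5. Conclusion

Criteria that agree on Merton's policy can differ sharply in how that policy responds to a small tax. Among finite mixtures of CRRA log certainty equivalents, stability is decided by the index (5), and it is guaranteed when the variance of risk aversion is below its mean. Criteria linear in finitely many cumulants with the usual signs are never stable.

These results concern small smooth taxes, regular feedback equilibria, and constant market parameters. We have not settled the case $\mathcal I=\bar A$, mixtures with infinite support, or the behavior of an unstable equilibrium beyond $T_\varepsilon$. The corresponding threshold in the incomplete markets of [9] also remains open.

---

# Online Supplement

## A. The Equilibrium System

### A.1. Derivation

Use the clock $s=\theta^2(T-t)/\bar A^2$ and the control $P=\pi/\pi^M$. In these units $Y$ has drift $b(P)=\bar AP-P^2/2$ and volatility $P$.

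For a smooth function $f(\eta)$, let $[f]\in\mathbb A$ be its vector of values at the points $A_i-1$ in case (1), and its Taylor polynomial at $0$ modulo $\eta^n$ in case (2). The map $f\mapsto[f]$ is an algebra homomorphism, and $\Phi(X)=\ell([\mathrm{CE}_\cdot(X)])$.

Given a regular $P$, let $H(s,y)=[\mathrm{CE}_\cdot(X)]$, computed from the state $(s,y)$. Since $P$ is bounded, $X-y$ has exponential moments of all orders, uniformly on bounded time intervals. By Girsanov's theorem, $\mathbb Ee^{-\eta(X-y)}$ is a Feynman–Kac functional whose coefficients and terminal value have four bounded continuous $y$-derivatives and are smooth in $\eta$. Such a functional has the same regularity and solves its backward equation [19, Sections 2.8–2.9]. It is bounded away from zero by Jensen's inequality.

Taking logarithms, we find that $H-y$ and its first four $y$-derivatives are bounded and continuous, and that
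$$H_s=F(P;H_y,H_{yy}),\qquad H(0,y)=y-\varepsilon g(y),\tag{6}$$
where
$$F(v;p,q)=b(v)p+\tfrac12v^2(q-\eta p^2).$$

Suppose the constant control $v$ is used for a time $h$. By the tower property, the new value of $\mathrm{CE}_\eta(X)$ is $\mathrm{CE}_\eta$ of the continuation value at time to maturity $s-h$. Apply Itô's formula, which may be differentiated in $\eta$ under the expectation. It shows that $H$ changes by $h\{F(v;H_y,H_{yy})-H_s\}+o(h)$. Hence **$P$ is an equilibrium if and only if $P(s,y)$ maximizes $v\mapsto\ell(F(v;H_y,H_{yy}))$ at every point.** Where the denominator below is positive, this means
$$P=\frac{\bar A\,\ell(H_y)}{\ell(H_y-H_{yy}+\eta H_y^2)}.\tag{7}$$

Put $U=H_y-1$. At $U=0$ the denominator equals $\bar A>0$ and $P=1$. The linear part of $P-1$ is
$$\mathcal QU=\bar A^{-1}\ell\big((\partial_y-\gamma-2D)U\big).$$
Since $b(1)=\gamma+\frac12$ and $b'(1)=\gamma$, the linear part of $F$ is $\frac12(U+U_y)-DU-D\,\mathcal QU$. Differentiating (6) in $y$ gives
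$$U_s=LU+\partial_yF_2(U,U_y),\qquad U(0)=\varepsilon U_0,\quad U_0=-g'\cdot1.\tag{8}$$
Here $L$ has the symbol (3), and $F_2$ is analytic near the origin and vanishes there to second order. Solutions of (8) are understood in Duhamel form and are continuous in $s$ in the supremum norm.

### A.2. The Dispersion Relation

Define $\mathcal E(\zeta)=\ell\big(D(D-\zeta)^{-1}\big)$.

**Lemma 1.** *A non-real number $\zeta$ is an eigenvalue of $K(z)$ if and only if*
$$(\gamma+2\zeta-z)\,\mathcal E(\zeta)=\bar A.\tag{9}$$
*In that case there is a left eigenvector $\omega$ with $\zeta\,\omega(1)=-(1+z)$.*

*Proof.* Put $\omega(x)=\ell\big((z-\gamma-2D)(D-\zeta)^{-1}x\big)$. As $\ell(D)=0$, we have $\omega(D)=(z-\gamma-2\zeta)\mathcal E(\zeta)$.

By (3), an eigenvector must be a multiple of $(D-\zeta)^{-1}D$. This vector is an eigenvector exactly when $\omega(D)=-\bar A$, which is (9). In that case
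$$\omega\big((K-\zeta)x\big)=\big(1+\omega(D)/\bar A\big)\,\ell\big((z-\gamma-2D)x\big)=0.$$
Finally $\omega(D-\zeta)=z-\gamma$, so $\zeta\omega(1)=-\bar A-z+\gamma=-(1+z)$. ∎

### A.3. Linear Estimates

For non-integer $N>0$, let $\|\cdot\|_N$ be the norm of the Hölder space $C_b^N(\mathbb R)$. This space is an algebra, and $\|f\|_N\asymp\sup_j2^{jN}\|\Delta_jf\|_\infty$, where the $\Delta_j$ are Littlewood–Paley blocks [1, Chapter 2]. Below, $N$ is $5/2$ or $11/2$.

**Lemma 2.** *(a) For $\lambda>\lambda_*$, solutions of $u_s=Lu+f$ satisfy*
$$\|u(s)\|_N\le Ce^{\lambda s}\|u(0)\|_N+C\sup_{s'\le s}e^{\lambda(s-s')}\|f(s')\|_{N-2}.$$

*(b) For $0<\lambda_1<\lambda_2$, there is a smooth matrix symbol $\Pi(\xi)$, compactly supported in $\mathbb R\setminus\{0\}$, that commutes with $L(\xi)$, preserves real functions, and satisfies, for $s\ge0$,*
$$\|\Pi e^{-sL}f\|_N\le Ce^{-\lambda_1s}\|f\|_\infty,\qquad\|(1-\Pi)e^{sL}f\|_N\le Ce^{\lambda_2s}\|f\|_N.$$
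*Moreover, $\omega\Pi(\xi)=\omega$ for every left eigenvector $\omega$ of $L(\xi)$ whose eigenvalue has real part above $\lambda_2$.*

*Proof.* We have $L(\xi)/\xi^2=-\frac12+\bar A^{-1}D\,\ell(\cdot)+O(1/|\xi|)$, and the map $D\,\ell(\cdot)$ has square zero. Integrate the resolvent over the circle of radius $1/4$ about $-1/2$. For some $R$ this gives
$$|e^{sL(\xi)}|\le Ce^{-s\xi^2/4},\qquad|\xi|\ge R.\tag{10}$$
In particular $\lambda_*<\infty$. Duhamel's formula for the derivative then gives $|\partial_\xi e^{sL(\xi)}|\le C|\xi|^{-1}e^{-s\xi^2/8}$ for $|\xi|\ge R$.

A multiplier $a$ supported in $|\xi|\le2^{j+2}$ has norm at most $C(\sup|a|+2^j\sup|a'|)$ on $L^\infty$, because $\|\check a\|_{L^1}^2\le C\|a\|_{L^2}\|a'\|_{L^2}$. So for large $j$, the operator $e^{sL}$ has norm at most $Ce^{-c4^js}$ on the $j$th block. Its time integral is $O(4^{-j})$, which gains two derivatives.

On a compact set of frequencies, use resolvent contours in $\{\operatorname{Re}w\le\lambda'\}$, where $\lambda_*<\lambda'<\lambda$. They bound $e^{sL(\xi)}$ and its $\xi$-derivative by $Ce^{\lambda's}$. This proves (a).

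For (b), fix $\xi_0$ and choose a level in $(\lambda_1,\lambda_2)$ that is not the real part of an eigenvalue of $L(\xi_0)$. Near $\xi_0$, the spectral projection onto the eigenvalues to the right of this level is smooth in $\xi$. It is zero near $\xi=0$, as $L(0)=0$, and for $|\xi|\ge R$. Patch these projections with a partition of unity for $\xi\ge0$, and put $\Pi(-\xi)=\overline{\Pi(\xi)}$.

Contours on the two sides of each level give the required bounds for the symbols and their first derivatives at bounded frequencies. High frequencies are handled as in (a). Each local projection fixes the stated left eigenvectors, and so does $\Pi$. ∎

The algebra property gives, for $U$ and $\tilde U$ small in $C_b^N$,
$$\|\partial_yF_2(U,U_y)-\partial_yF_2(\tilde U,\tilde U_y)\|_{N-2}\le C\big(\|U\|_N+\|\tilde U\|_N\big)\|U-\tilde U\|_N.\tag{11}$$

### A.4. Verification and Uniqueness

**Lemma 3.** *There is $\rho_0>0$, independent of $S$, with the following property. If $U$ solves (8) on $[0,S]$ and $\sup_s\|U(s)\|_{11/2}\le\rho_0$, then (7), with $H_y=1+U$, defines the unique regular equilibrium on $[0,S]$.*

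*Proof.* By (8), $U_s$ is bounded. Interpolation shows that $U$ is continuous into $C_b^5$, so $P$ is regular. Define
$$\tilde H=y-\varepsilon g+\int_0^sF(P;1+U,U_y)\,ds'.$$
Then $\tilde H_y=1+U$, and $\tilde H$ solves (6). Let $H$ be the function attached to $P$ in Section A.1. The difference $w=\tilde H-H$ is bounded, has bounded derivatives, and satisfies
$$w_s=b(P)w_y+\tfrac12P^2\big(w_{yy}-\eta(\tilde H_y+H_y)w_y\big),\qquad w(0)=0.$$
In case (1) the coordinates decouple. In case (2), the coefficient of $\eta^j$ in the last product involves only lower coefficients of $w$. So each coordinate in turn solves a homogeneous scalar equation, and it vanishes by Itô's formula. Thus $H=\tilde H$, and $P$ is an equilibrium.

Now let $\tilde U$ come from any regular equilibrium. It is bounded in $C_b^3$ and Lipschitz in $s$ in the supremum norm, hence continuous into $C_b^{5/2}$. Let $[0,s_0]$ be the largest interval on which $\tilde U=U$, and suppose $s_0<S$.

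On a short interval after $s_0$ we have $\|\tilde U\|_{5/2}\le C\rho_0$. So (7) applies there, and $\tilde U$ solves the equation in (8). Lemma 2(a) and (11) give
$$\sup\|U-\tilde U\|_{5/2}\le C\rho_0\sup\|U-\tilde U\|_{5/2}$$
on that interval. For small $\rho_0$ this forces $U=\tilde U$, a contradiction. Hence $\tilde U=U$ on $[0,S]$, and the policies agree by (7). ∎

Proposition 1 is the case $U=0$.

## B. Proofs of Theorems and Propositions

### B.1. Proof of Theorem 1(i)

Take $N=11/2$, $\lambda_1=\frac23\lambda_*$, $\lambda_2=\frac34\lambda_*$, and $\lambda=\frac54\lambda_*<2\lambda_1$. Let $\Pi$ be given by Lemma 2(b). Constants $c,C$ do not depend on $g$, on $\varepsilon$, or on the number $\rho$ below. The symbol $o(1)$ refers to $\varepsilon\to0$ with $g$ and $\rho$ fixed.

*Step 1: every schedule excites the top growth rate.* Put $m(s)=\|e^{sL}U_0\|_N$, which is continuous in $s$. We claim that
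$$s^{-1}\ln m(s)\to\lambda_*.\tag{12}$$
The upper bound is Lemma 2(a).

For the lower bound, take $0<\lambda_3<\lambda_4<\lambda_*$, and let $\Pi'$ be the symbol for this pair. The frequencies at which $L(\xi)$ has an eigenvalue with real part above $\lambda_4$ form a nonempty open set. The Fourier transform of $g'$ is entire and not identically zero, so it is nonzero at some such $\xi$.

By (4), the corresponding $\zeta$ is non-real. Lemma 1 gives a left eigenvector with $\omega(1)\ne0$. Therefore $\omega(\Pi'(\xi)\hat U_0(\xi))\ne0$, and
$$0<\|\Pi'U_0\|_N\le Ce^{-\lambda_3s}m(s).$$
Letting $\lambda_3\uparrow\lambda_*$ proves (12).

*Step 2: the nonlinear solution.* Fix a small $\rho>0$, and let $S$ be the first time at which $|\varepsilon|m(S)=\rho$. By (12), $S/\ln(1/|\varepsilon|)\to1/\lambda_*$ and $|\varepsilon|e^{\lambda_2S}\to0$. Put $V(s)=\varepsilon e^{sL}U_0$. For $s\le S$, Lemma 2(b) yields
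$$\|\Pi V(s)\|_N\le C\rho e^{-\lambda_1(S-s)},\qquad\|(1-\Pi)V(s)\|_N\le o(1)\,e^{-\lambda_1(S-s)}.\tag{13}$$

Use the norm $\|U\|_*=\sup_{s\le S}e^{\lambda_1(S-s)}\|U(s)\|_N$. For small $\varepsilon$ we have $\|V\|_*\le C_1\rho$, with $C_1$ independent of $g$. Let $\mathcal D(U)$ be the Duhamel integral of the nonlinear term in (8). Since $\lambda<2\lambda_1$, Lemma 2(a) and (11) give, uniformly in $S$,
$$\|\mathcal D(U)-\mathcal D(\tilde U)\|_*\le C\big(\|U\|_*+\|\tilde U\|_*\big)\|U-\tilde U\|_*.$$
For small $\rho$, the map $U\mapsto V+\mathcal D(U)$ is therefore a contraction of the ball of radius $2C_1\rho$. Its fixed point satisfies $\|U-V\|_*\le C\rho^2$. By Lemma 3 it gives the unique regular equilibrium. With $q=\mathcal Q\Pi V$, we obtain
$$\sup_{s\le S}\|P(s)-1-q(s)\|_\infty\le C\rho^2+o(1).\tag{14}$$

*Step 3: the growth appears in the policy.* We have
$$(\Pi V)_s=L_0\Pi V-D\,q_y,\qquad L_0=\tfrac12(\partial_y+\partial_y^2)-D\partial_y .$$
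The eigenvalues of the symbol of $L_0$ have real part $-\xi^2/2$, which is bounded away from zero near $\operatorname{supp}\Pi$. Consider functions whose spectrum lies in $\operatorname{supp}\Pi$. As in Lemma 2, on such functions $e^{sL_0}$ and $e^{sL_0}\partial_y$ are bounded from $L^\infty$ to $C_b^N$, uniformly in $s\ge0$. Duhamel's formula on $[S-s_1,S]$ and (13) give
$$\rho/2\le\|\Pi V(S)\|_N\le C\rho e^{-\lambda_1s_1}+Cs_1\sup_{[S-s_1,S]}\|q\|_\infty.$$
Fix $s_1$ so that the first term on the right is at most $\rho/4$. Then $\|q(s_\varepsilon)\|_\infty\ge c\rho$ for some $s_\varepsilon\in[S-s_1,S]$.

*Step 4: both signs occur.* Choose a Schwartz function $\varphi$ with $\hat\varphi=1$ near $\operatorname{supp}\Pi$ and $\hat\varphi=0$ near $0$. Choose a probability density $\psi\ge c/(1+y^2)$ whose spectrum is disjoint from that of $\varphi$. A Fejér kernel with narrow spectrum, convolved with $e^{-|y|}/2$, will do.

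Write $q=q(s_\varepsilon)$ and $a=-\inf q$. Then $q+a\ge0$, $q=\varphi*(q+a)$, and $\psi*q=0$. Hence
$$|q|\le|\varphi|*(q+a)\le C\,\psi*(q+a)=Ca.$$
So $\inf q\le-c\rho$, and in the same way $\sup q\ge c\rho$.

Choose $\rho$ so that the term $C\rho^2$ in (14) is at most $c\rho/4$. The assertion follows with $\delta=c\rho/2$ and $T_\varepsilon=\bar A^2s_\varepsilon/\theta^2$. ∎

### B.2. Proof of Theorem 1(ii)

Put $\phi(s,\xi)=(1+(1+s)\xi^2)^{-4}$. We work with continuous functions $\hat U(s,\xi)$ and the norm
$$\|U\|_\phi=\sup_{s\ge0,\ \xi\in\mathbb R}\frac{(1+|\xi|)\,|\hat U(s,\xi)|}{\phi(s,\xi)}.$$
For $s'\le s$ we have
$$\phi(s',\xi)\le\big(1+(s-s')\xi^2\big)^4\phi(s,\xi).\tag{15}$$
As $\hat U_0$ is a Schwartz function, the hypothesis and (15) give $\|e^{sL}U_0\|_\phi<\infty$.

By scaling, $\phi(s,\cdot)*\phi(s,\cdot)\le C(1+s)^{-1/2}\phi(s,\cdot)$. Expand $F_2$ in its power series. For small $U$ and $\tilde U$, the Fourier transform of $F_2(U,U_y)-F_2(\tilde U,\tilde U_y)$ is then bounded by
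$$C\big(\|U\|_\phi+\|\tilde U\|_\phi\big)\|U-\tilde U\|_\phi\,(1+s)^{-1/2}\phi(s,\xi).$$
By (15),
$$(1+|\xi|)|\xi|\int_0^se^{-c\xi^2(s-s')}\frac{\phi(s',\xi)}{\sqrt{1+s'}}\,ds'\le C\phi(s,\xi)\int_0^s\frac{(\xi^2+|\xi|)\,e^{-c\xi^2(s-s')/2}}{\sqrt{1+s'}}\,ds'.$$
The part of the last integral containing $\xi^2$ is at most $2/c$. The part containing $|\xi|$ is at most $C\int_0^s((s-s')s')^{-1/2}ds'$, which is a constant.

So for small $\varepsilon$ the Duhamel map is a contraction, and (8) has a global solution with $\|U\|_\phi\le C|\varepsilon|$. Fourier inversion gives
$$\|U(s)\|_{C_b^6}\le C|\varepsilon|\int(1+|\xi|)^5\phi(s,\xi)\,d\xi\le C|\varepsilon|(1+s)^{-1/2}.$$
Lemma 3 and (7) complete the proof. ∎

### B.3. Proof of Theorem 2

If $n=1$, then $\mathcal I=0$ and $K=0$, and Theorem 1(ii) applies. Let $n\ge2$.

*Step 1: a tridiagonal form.* Orthonormalize $1,D,\dots,D^{n-1}$ for the inner product $\ell(xy)$. The resulting basis starts with $e_0=1$ and $e_1=D/\sqrt\Sigma$. In this basis, multiplication by $D$ is symmetric and tridiagonal, with positive off-diagonal entries. The rank-one term in (3) changes only the entries $(1,0)$ and $(1,1)$. Thus
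$$K(z)=\begin{pmatrix}0&\sqrt\Sigma\,e_1^\top\\[2pt](1+z)\bar A^{-1}\sqrt\Sigma\,e_1&K_1\end{pmatrix},$$
where $K_1$ is real, symmetric, tridiagonal, and independent of $z$. Rescaling $e_0$ turns $K(0)$ into a symmetric tridiagonal matrix with nonzero off-diagonal entries. Hence $K(0)$ has $n$ simple real eigenvalues (see, e.g., [16]).

By the Schur complement formula, a non-real $\zeta$ is an eigenvalue of $K(z)$ exactly when $G(\zeta)=1+z$, where
$$G(\zeta)=\frac{\bar A\,\zeta}{\Sigma\;e_1^\top(\zeta-K_1)^{-1}e_1}.$$
Since $K_1$ is real and symmetric, $G(\zeta)/\zeta$ has positive imaginary part in the upper half-plane. Writing $\zeta=\alpha+i\beta$, this says
$$\alpha\operatorname{Im}G(\zeta)>\beta\operatorname{Re}G(\zeta)\qquad(\beta>0).\tag{16}$$
Comparison with (9) shows that $\mathcal E$ has no non-real zeros and that
$$f(\zeta):=G(\zeta)-2\zeta=\bar A-\bar A/\mathcal E(\zeta).$$
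The function $f$ is real and rational. It is nonconstant because $G(\zeta)\sim\bar A\zeta^2/\Sigma$ at infinity.

*Step 2: the meaning of the index.* Let $\Gamma$ be the set of non-real $\zeta$ at which $f$, or equivalently $\mathcal E$, is real. Put $w=|D-\zeta|^{-2}\in\mathbb R^n$. Since $\operatorname{Im}\mathcal E=\beta\,\ell(Dw)$, the set $\Gamma$ is given by $\ell(Dw)=0$. This is the constraint in (5), with $x=\bar A+\zeta$.

On $\Gamma$ we have $\mathcal E=\ell(D^2w)>0$. Expanding $1=\ell(|D-\zeta|^2w)$ and $0=\ell(D|D-\zeta|^2w)$ gives
$$\mathcal E=1-|\zeta|^2\ell(w)\in(0,1),\qquad\ell(D^3w)=2\alpha\,\mathcal E.\tag{17}$$
The quantity maximized in (5) is therefore $I(\zeta)=\ell((\gamma+D)D^2w)=(\gamma+2\alpha)\mathcal E(\zeta)$. It follows that
$$I(\zeta)-\bar A=\mathcal E(\zeta)\big(\operatorname{Re}G(\zeta)-1\big),\qquad\zeta\in\Gamma.\tag{18}$$

*Step 3: instability.* Suppose $\mathcal I>\bar A$. By (18) and conjugation, there is $\zeta_0\in\Gamma$ in the upper half-plane with $\operatorname{Re}G(\zeta_0)>1$. By (17), $f(\zeta_0)<0$, so $\operatorname{Re}\zeta_0>1/2$. Let
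$$\Omega=\{\alpha>0,\ \beta>0,\ \operatorname{Im}f<0\}.$$
Since $f$ is an open map, $\Omega$ contains a point near $\zeta_0$ with $\operatorname{Re}G>1$. Let $O$ be the component of $\Omega$ containing that point.

On $\Omega$ we have $\operatorname{Im}G<2\beta$. So (16) gives $\operatorname{Re}G<2\alpha$, that is, $\operatorname{Re}f<0$.

We claim that $\inf_O\alpha=0$. On the extended real line, $f$ is real or infinite. So if $\inf_O\alpha>0$, then $O$ is a component of the preimage under $f$ of the lower half-plane. A nonconstant rational function maps each such component onto the lower half-plane. This contradicts $\operatorname{Re}f<0$ and proves the claim.

Hence $O$ also contains a point with $\operatorname{Re}G<2\alpha<1$. By connectedness, $G(\zeta)=1+i\xi$ for some $\zeta\in O$ and some real $\xi$. By (16), $\xi>0$, and by the definition of $\Omega$, $\xi<2\beta$. So $\zeta$ is an eigenvalue of $K(i\xi)$ for which (4) is positive, and Theorem 1(i) applies.

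*Step 4: stability.* Suppose $\mathcal I<\bar A$. If (4) vanished for some $\xi\ne0$, we would have $\beta=\xi/2$ and $G(\zeta)=1+i\xi$. Then $\zeta\in\Gamma$, and $I(\zeta)=\bar A$ by (18), which is impossible. By (10) and continuity, all eigenvalues of $L(\xi)$ have negative real part for every $\xi\ne0$.

Near $z=0$, the eigenvalues of $K(z)$ form simple analytic branches $\zeta_j(z)$, real for real $z$. On such a branch, (4) equals
$$\big(\zeta_j'(0)-\tfrac12\big)\xi^2+O(|\xi|^3).$$
Thus $\zeta_j'(0)\le1/2$.

Suppose equality holds. Then $\zeta_j(z)$ is non-real for small non-real $z$, so $G(\zeta_j(z))=1+z$ near $0$. At the real point $\zeta_j(0)$ we get $G=1$ and $f'=0$. Arbitrarily near a real critical point, a nonconstant real analytic function takes real values at non-real points. These points lie in $\Gamma$, and $I\to\bar A$ along them by (17) and (18). This contradicts $\mathcal I<\bar A$.

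Therefore $\zeta_j'(0)<1/2$ for all $j$. For small $\xi$, $L(\xi)$ is uniformly diagonalizable and its eigenvalues have real part at most $-c\xi^2$. On compact sets away from $0$, resolvent integrals give $|e^{sL(\xi)}|\le Ce^{-cs}$. Together with (10), this is the hypothesis of Theorem 1(ii). ∎

### B.4. Proof of Corollary 1

(i) We may assume $n\ge2$. Jensen's inequality gives $\ell(w)\ge1/(\Sigma+|\zeta|^2)$. By (17), $0<\mathcal E\le\Sigma/(\Sigma+\alpha^2)$ on $\Gamma$. Hence
$$\mathcal I\le\max_{\alpha\in\mathbb R}\frac{\Sigma(\gamma+2\alpha)}{\Sigma+\alpha^2}=\frac{\gamma+\sqrt{\gamma^2+4\Sigma}}2 .$$
The right side is the positive root of $x(x-\gamma)=\Sigma$. As $\bar A(\bar A-\gamma)=\bar A$, this root is less than $\bar A$ exactly when $\Sigma<\bar A$.

(ii) Since $\nu_1D_1=-\nu_2D_2$, the constraint in (5) reads $|A_1-x|=|A_2-x|$. The common squared distance ranges over $((A_2-A_1)^2/4,\infty)$. Also $\ell((\gamma+D)D^2)=\Sigma(\gamma+D_1+D_2)$ and $\Sigma=\nu_1\nu_2(A_2-A_1)^2$. The formula follows.

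(iii) Take $A_{1,2}=\bar A+1\mp\sqrt{1+\Sigma}$, which are positive, with the weights that give mean $\bar A$. The variance is $-D_1D_2=\Sigma$. By (ii), $\mathcal I=\Sigma(\bar A+1)/(\Sigma+1)>\bar A$. ∎

### B.5. Proof of Theorem 3

By Theorem 1(i), it suffices to make (4) positive. Put $u=\gamma/(\gamma+\zeta)$ and $c_n=0$. A finite geometric series gives
$$\mathcal E(\zeta)=e(u):=\sum_{j=0}^{n-1}(c_j-c_{j+1})u^{j+1}=1+(u-1)\sum_{j=0}^{n-1}c_ju^j.$$
Relation (9) reads $Z(\zeta)=z$, where
$$Z(\zeta)=\gamma+2\zeta-\frac{\bar A}{e(u)}=\frac{\gamma\,Q(u)}{e(u)},\qquad Q(u)=\frac{(2-u)\,e(u)}u-\frac1k.$$
Since $c_0=c_1$, $Q$ is a polynomial of degree $n$ with $Q(0)=-1/k$. Also $Q(1)=1-1/k$. At a root of $Q$, neither $u$ nor $e(u)$ vanishes.

*Case 1: $Q$ has a non-real root.* By Lemma 1 and conjugation, $K(0)$ has an eigenvalue with positive imaginary part. By continuity of eigenvalues, (4) is positive for small $\xi>0$.

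*Case 2: all roots of $Q$ are real.* On $(0,1]$ we have $\sum_jc_ju^j\ge1+u$. Hence $e(u)\le u^2$ and $Q(u)\le u(2-u)-1/k<0$. On $[2,\infty)$ we have $e>0$, so again $Q<0$.

If all roots were negative, $|Q|$ would increase on $[0,\infty)$, whereas $|Q(1)|<|Q(0)|$. So the largest root $u_0$ lies in $(1,2)$, and $Q'(u_0)\le0$.

Let $\zeta_0$ correspond to $u_0$. We have $du/d\zeta<0$, and $e'>0$ on $[1,\infty)$. The first expression for $Z$ gives $Z'(\zeta_0)<2$, and the second gives $Z'(\zeta_0)\ge0$. There are two possibilities.

- If $Z'(\zeta_0)>0$, the equation $Z(\zeta)=i\xi$ has a solution with $\operatorname{Im}\zeta=\xi/Z'(\zeta_0)+O(\xi^2)$.
- If $Z'(\zeta_0)=0$, then $Z(\zeta)\sim a(\zeta-\zeta_0)^p$ with $a\ne0$ real and $p\ge2$. The nearby solutions satisfy $\zeta-\zeta_0\sim(i\xi/a)^{1/p}$, one for each choice of root. For one of them, $\operatorname{Im}\zeta\ge c\,\xi^{1/p}$.

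In both cases $\operatorname{Im}\zeta>\xi/2$ for small $\xi>0$, so (4) is positive. ∎

### B.6. Proof of Proposition 2

For $c_j\equiv1$ we have $e(u)=u^n$. Put $v=1+\zeta/\gamma$ and $\xi=\gamma\tilde\xi$. Relation (9) becomes
$$v^n=k(2v-1-i\tilde\xi).\tag{19}$$
By Theorem 1(i), $\Lambda_n$ is the supremum of $k^2\theta^2(\tilde\xi\operatorname{Im}v-\tilde\xi^2/2)$ over the solutions of (19). By conjugation we may take $\tilde\xi>0$ and $\operatorname{Im}v>0$.

(i) For $n=2$, write $v=k-x+iw$. Then (19) is equivalent to $w^2=x^2+k(1-k)$ and $k\tilde\xi=2xw$, so $x>0$. The quantity to be maximized is $2\theta^2x(k-x)w^2$. It is positive only for $x<k$, where $w^2\le k$ and $x(k-x)\le k^2/4$. This gives the formula and the bound.

(ii) A growing mode has $\tilde\xi<2|v|$, so (19) gives $|v|^n\le4|v|+1$. Thus $|v|\le1+o(1)$ as $n\to\infty$, uniformly over growing modes. Since $\tilde\xi\operatorname{Im}v-\tilde\xi^2/2\le|v|^2/2$, we get $\limsup\Lambda_n\le k^2\theta^2/2$.

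For the reverse inequality, take $\tilde\xi=1$ and $v=ie^{w/n}$, where $w$ is now complex. Then (19) reads
$$i^ne^w=k(2ie^{w/n}-1-i).$$
Along each residue class of $n$ modulo 4, this equation converges locally uniformly to $i^ne^w=k(i-1)$, which has a root. By Hurwitz's theorem, there are solutions with $w$ bounded. For these, $v\to i$, and so $\liminf\Lambda_n\ge k^2\theta^2/2$. ∎
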